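\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\title{Almost sure consistency of mixture models\\ with fully nonparametric components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite mixture of arbitrary densities is not identifiable. Inference about its components therefore usually rests on a parametric family, or on structure such as symmetry, separation, or repeated measurements. We show that under standard nonparametric priors, none of this is needed for consistency in the sense of Doob, that is, at prior-almost every true mixture. For logistic Gaussian process components on a bounded open set, the posterior on the number of components is consistent in this sense for every stationary covariance that vanishes at infinity and gives continuous paths. The weights and component densities are also recovered, up to relabeling, for the squared exponential and rational quadratic covariances. When each component has its own amplitude with an atomless prior, they are recovered for every non-analytic covariance of this kind and for P\'olya trees with densities, and the rate is polynomial for Mat\'ern covariances on a cube. The main idea is to extract the power sums of the components from the local fluctuations of their sum. We also show that recovery of the components can fail under a common amplitude, and that ``prior-almost every'' cannot be replaced by prevalence in $C^r$.
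\end{abstract}

\noindent{\small MSC 2020: Primary: 62G20; Secondary: 62H30, 60G15.}

\section{Introduction}

Building on \citet{nobile}, \citet{miller} used the theorem of \citet{doob} to show that a mixture model with a prior on the number of components is consistent at almost every parameter value. The component family only has to be measurable and identifiable under finite mixing. There are also results at fixed parameter values for regular parametric families \citep{guha,ohn}, and the Doob argument has been carried over to mixtures of experts \citep{bariletto}. The practical weakness of this theory, which Miller stresses, is that the family has to be correct. If it is even slightly wrong, the posterior on the number of components can diverge \citep{dunson,cai}.

The natural Bayesian remedy is to give each component a nonparametric prior that supports all densities. This appears to make the question meaningless, since a single component can then approximate the whole mixture. Accordingly, work on nonparametric mixtures adds structure. The usual choices are conditionally independent coordinates \citep{hall,allman}, grouped observations \citep{vandermeulen}, Markov dependence \citep{gassiat}, a common symmetric shape \citep{bordes,hunter}, separation \citep{aragam}, or concentration near affine subspaces \citep{chakraborty}.

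Doob's theorem, however, needs identifiability only on a set of prior probability one. We prove that this holds for broad classes of logistic Gaussian process and P\'olya tree priors. The data are one i.i.d.\ sample, possibly univariate. The components can overlap completely, they have no shape constraint, and their number is unknown and unbounded. Nevertheless, at prior-almost every truth, the posterior finds the number of components. Under a mild further condition, it also finds every weight and every component density. We know of no earlier result of this kind.

The mechanism is easiest to see for Brownian log-densities. Suppose the mixture density is $p=\sum_i u_i$ on $[0,1]$, where $u_i=c_ie^{B_i}$ and the $B_i$ are independent Brownian motions. The quadratic variation of $p$ has density $\sum_i u_i^2$. This function is again rough, and its covariation with $p$ has density $2\sum_i u_i^3$. Continuing, we obtain every power sum of $u_1(x),\ldots,u_k(x)$, and hence these numbers and $k$. We develop a version of this argument that needs neither semimartingales nor regular scaling. It applies to every non-analytic stationary Gaussian process, including infinitely differentiable ones.

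Several ingredients have precedents. Quadratic variations are a standard tool for inference about Gaussian processes \citep{baxter,istas,anderes}, and iterated brackets were used by \citet{yor} to identify the filtrations of certain Brownian martingales. For entire covariances, our result is a short consequence of a theorem of \citet{borel}. For the rational quadratic covariance, we adapt the classical Wronskian proof of that theorem.

The qualification ``almost every'' matters more here than in parametric models. What separates the components is the prior assumption that their fine-scale fluctuations are independent. In particular, under a Mat\'ern prior our results say nothing about exactly normal components. Some such limitation is unavoidable, as Proposition~\ref{prop:prevalence} shows.

Section~\ref{sec:model} sets up the model, the conditions, and the examples. The results are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, with three supporting facts in the appendix.

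\section{Model}
\label{sec:model}

Let $\X\subseteq\R^d$ be open and nonempty, and let $(\V,Q)$ be a standard Borel probability space. Let $(f_v:v\in\V)$ be probability densities on $\X$, with $(v,x)\mapsto f_v(x)$ measurable. We think of $Q$ as a nonparametric prior for one component. Let $\Delta_k$ be the set of probability vectors with $k$ positive entries, and put $\Theta=\bigcup_{k\ge1}\Delta_k\times\V^k$. For $\theta=(w,v)\in\Delta_k\times\V^k$, write $k(\theta)=k$ and let $P_\theta$ have density $\sum_{i=1}^k w_if_{v_i}$. The model is
\begin{equation}
\label{eq:model}
\begin{aligned}
K&\sim\pi,\\
\vartheta=(W,V)\mid K=k&\sim D_k\times G_k,\\
X_1,X_2,\ldots\mid\vartheta&\sim P_\vartheta\quad\text{i.i.d.}
\end{aligned}
\end{equation}
Here $\pi$ and $D_k$ are arbitrary distributions on $\{1,2,\ldots\}$ and $\Delta_k$. We assume throughout that $G_k\ll Q^k$. The main case is $G_k=Q^k$, which we call the \emph{product prior}, but repulsive priors are also allowed.

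\subsection{Conditions}

In the following conditions, $v$ has distribution $Q$ and $f=f_v$. The \emph{amplitude} $\tau=\tau(v)$ is a positive measurable function of $v$.

\begin{condition}[Rough components]
\label{cond:rough}
Almost surely, $f^m$ is locally integrable for all integers $m\ge1$. Further, for Lebesgue-almost every $x\in\X$, the distribution of $\tau^2f(x)$ has no atoms, and there are nonrandom, bounded, compactly supported functions $\phi_j$ on $\X$ and random variables $\xi_j=\xi_j(v)$ such that, as $j\to\infty$,
\begin{enumerate}
\item $\int\phi_jf^m-m\,\tau f(x)^m\,\xi_j\to0$ in probability, for all integers $m\ge1$, and
\item $\E(Ue^{\mathrm{i}s\xi_j})\to\E(U)\,e^{-s^2/2}$, for all $s\in\R$ and $U\in L^2(Q)$.
\end{enumerate}
\end{condition}

Part 1 is a chain rule, in which $\phi_j$ acts like a normalized derivative at $x$. Part 2 says that the resulting fluctuation is asymptotically normal and asymptotically independent of $v$. This is mixing convergence in the sense of \citet{renyi}.

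Condition~\ref{cond:rough} will yield the unordered values of the weighted components at each point. The next condition allows values at different points to be linked.

\begin{condition}[Labels]
\label{cond:labels}
At least one of the following holds.
\begin{enumerate}
\item The distribution of $\tau$ has no atoms.
\item The set $\X$ is connected, $f$ is almost surely positive and continuously differentiable, and $D_k$ has a Lebesgue density for each $k\ge2$.
\end{enumerate}
\end{condition}

\subsection{Examples}

\textit{Logistic Gaussian processes} \citep{lenk,tokdar}. Let $Z$ be a centered stationary Gaussian process on $\R^d$ with continuous paths. Its covariance $C(h)=\int e^{\mathrm{i}\omega\cdot h}\mu(d\omega)$ is assumed nonconstant, with $C(0)=1$. Independently of $Z$, let $(g,\tau)$ have any distribution such that $\tau>0$ and $g$ is a real analytic function on $\X$ with $\int_\X e^g<\infty$. Take $v=(g,\tau,Z)$ and
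\begin{equation}
\label{eq:lgp}
f(x)=\frac{\exp\{g(x)+\tau Z(x)\}}{\int_\X\exp\{g+\tau Z\}}.
\end{equation}
The denominator is almost surely finite, since it has finite mean given $(g,\tau)$. One may take $e^g$ to be a normal density with random parameters, so that $\tau$ measures how far the component departs from normality. For bounded $\X$, one may take $g=0$. If in addition $\mu$ has a density, then every density on $\X$ is in the $L^1$ support of the prior.

We call $C$ \emph{analytic} if $\int e^{y\|\omega\|}\mu(d\omega)<\infty$ for some $y>0$, and \emph{entire} if this holds for all $y$. An analytic $C$ has a \emph{power singularity} if, for some unit vector $e$ and some $b\in(0,\infty)$, the function $\Lambda(y)=\int\exp(y\,e\cdot\omega)\mu(d\omega)$ is finite on $[0,b)$ and
\begin{equation}
\label{eq:power}
\lim_{y\uparrow b}\frac{\log\Lambda(y)}{-\log(b-y)}\in(0,\infty).
\end{equation}
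The following covariances are not analytic: the Mat\'ern family, $\exp(-\|h\|^\alpha)$ for $0<\alpha<2$, and all compactly supported covariances. The squared exponential is entire. The rational quadratic $(1+\|h\|^2)^{-\alpha}$ has a power singularity, since $\Lambda(y)=(1-y^2)^{-\alpha}$.

\medskip
\textit{P\'olya trees} \citep{kraft,lavine}. Let $\X=(0,1)$, and let $0<a_1\le a_2\le\cdots$ satisfy $\sum_j1/a_j<\infty$. The usual choice is $a_j=j^2$. Let $\tau>0$ have any distribution. Given $\tau$, the mass of each dyadic interval of length $2^{1-j}$ is divided between its two halves by an independent $\mathrm{Beta}(a_j/\tau^2,a_j/\tau^2)$ variable. The resulting distribution has density
\begin{equation}
\label{eq:pt}
f(x)=\prod_{j\ge1}\{1+\epsilon_j(x)\},
\end{equation}
where $\{1+\epsilon_j(x)\}/2$ is the fraction given at step $j$ to the half containing $x$. Here $v$ consists of $\tau$ and the beta variables.

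\section{Main results}
\label{sec:results}

For $\theta_0=(w_0,v_0)$, let $\tilde B(\theta_0,\varepsilon)$ be the set of $\theta=(w,v)$ such that $k(\theta)=k(\theta_0)$ and, after some relabeling of $\theta$,
\[
|w_i-w_{0i}|+\|f_{v_i}-f_{v_{0i}}\|_{L^1(\X)}<\varepsilon\qquad\text{for all } i.
\]
We call the posterior \emph{almost surely consistent for $K$} if, for all $\theta_0$ in a set of prior probability one,
\[
\Pr(K=k(\theta_0)\mid X_{1:n})\longrightarrow1\qquad\text{a.s.}[P_{\theta_0}].
\]
We call it \emph{almost surely consistent for the components} if, for all $\theta_0$ in such a set and all $\varepsilon>0$,
\[
\Pr(\vartheta\in\tilde B(\theta_0,\varepsilon)\mid X_{1:n})\longrightarrow1\qquad\text{a.s.}[P_{\theta_0}].
\]
The second property includes consistency for $K$ and for the weights.

\begin{theorem}
\label{thm:general}
Under Condition~\ref{cond:rough}, the posterior in model \eqref{eq:model} is almost surely consistent for $K$. If Condition~\ref{cond:labels} also holds, it is almost surely consistent for the components.
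\end{theorem}

\begin{theorem}
\label{thm:gp}
Let $Q$ be the logistic Gaussian process prior \eqref{eq:lgp}.
\begin{enumerate}
\item If $C$ is not analytic, then Condition~\ref{cond:rough} holds. Hence the posterior is almost surely consistent for $K$ and, under Condition~\ref{cond:labels}, for the components.
\item Suppose $C$ is entire or has a power singularity, and $g$ almost surely extends to an entire function. Then the posterior is almost surely consistent for the components.
\item Suppose $\X$ is bounded, $g=0$, and $C(h)\to0$ as $\|h\|\to\infty$. Then the posterior is almost surely consistent for $K$, whatever the smoothness of $C$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:pt}
The P\'olya tree prior \eqref{eq:pt} satisfies Condition~\ref{cond:rough}. Hence the posterior is almost surely consistent for $K$ and, if the distribution of $\tau$ has no atoms, for the components.
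\end{theorem}

To see what the null sets allow, take the product prior with a Mat\'ern covariance, bounded $\X$, and $g=0$. Suppose $\pi(k)>0$, and suppose $D_k$ and the distribution of $\tau$ have positive densities. Fix any $h_1,\ldots,h_k$ in the Cameron--Martin space of $Z$, which is dense in the continuous functions on $\overline\X$. Shifts by such functions preserve null sets. The posterior is therefore consistent at the mixture with weights $w$ and components proportional to $\exp(h_i+\tau_iZ_i)$, for Lebesgue-almost all $(w,\tau_1,\ldots,\tau_k)$ and almost all $Z_1,\ldots,Z_k$. Thus arbitrarily small independent perturbations make the components recoverable, even if $h_1=\cdots=h_k$.

The next result gives a rate. For comparison, \citet{tai} show that learning a certain class of separated nonparametric mixtures takes superpolynomially many observations in the worst case.

\begin{theorem}
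\label{thm:rate}
In \eqref{eq:lgp}, let $\X=(0,1)^d$ and $g=0$, let $C$ be a Mat\'ern covariance with smoothness $\nu>0$, and let the distribution of $\tau$ have no atoms. There are constants $c_k>0$, depending only on $(k,\nu,d)$, such that for all $\theta_0$ in a set of prior probability one, with $k=k(\theta_0)$,
\[
\Pr\big(\vartheta\in\tilde B(\theta_0,n^{-c_k})\mid X_{1:n}\big)\longrightarrow1\qquad\text{a.s.}[P_{\theta_0}].
\]
\end{theorem}

The exponents from our proof decrease quickly with $k$, and we do not claim that they are optimal.

We close with two limitations. First, Condition~\ref{cond:labels} cannot be dropped.

\begin{proposition}
\label{prop:ou}
In \eqref{eq:lgp}, let $\X=(0,1)$, $g=0$, $\tau=1$, and $C(h)=e^{-|h|}$. Take the product prior, with $\pi(2)>0$ and with $D_2$ having a positive density. The posterior is almost surely consistent for $K$, but it is not almost surely consistent for the components.
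\end{proposition}

Second, \citet{miller} passes from prior-almost all parameters to Lebesgue-almost all parameters. In a function space, the translation-invariant substitute for full Lebesgue measure is prevalence \citep{hunt}. Let $\mathcal B=C^r([0,1]^d)$ for an integer $r\ge0$. A Borel set $A\subseteq\mathcal B^k$ is \emph{prevalent} if some random element $Z$ of $\mathcal B^k$ satisfies $\Pr(y+Z\in A)=1$ for all $y\in\mathcal B^k$. Let $z\in\mathcal B^k$ represent the mixture with $w_if_i=e^{z_i}/\sum_l\int e^{z_l}$.

\begin{proposition}
\label{prop:prevalence}
If $A\subseteq\mathcal B^k$ and $A'\subseteq\mathcal B^{k'}$ are prevalent, then some $z\in A$ and $z'\in A'$ give the same mixture density. Hence no estimator of the number of components is consistent on prevalent sets for two different values of $k$.
\end{proposition}

We leave recovery of the components open in general for tied amplitudes with nondifferentiable paths, and for analytic covariances outside Theorem~\ref{thm:gp}(2).

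\section{Proofs}
\label{sec:proofs}

Call $(\vartheta,\vartheta')$ a \emph{matched pair} if each is distributed according to the product prior and $P_\vartheta=P_{\vartheta'}$ almost surely. No independence between them is assumed. By Proposition~\ref{prop:doob}, the posterior is almost surely consistent for any quantity on which every matched pair agrees almost surely. We write
\[
u_i=W_if_{V_i},\qquad\tau_i=\tau(V_i),\qquad t_i=\tau_i^2u_i,
\]
and define the weighted power sums
\begin{equation}
\label{eq:S}
S_m=\sum_{i=1}^Ku_i\,t_i^{m-1}=\sum_{i=1}^K\tau_i^{-2}\,t_i^m.
\end{equation}
Thus $S_1$ is the mixture density. Primes denote the same quantities for $\vartheta'$.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:general}}]
Let $(\vartheta,\vartheta')$ be a matched pair.

\textit{From one power sum to the next.}
We claim that for each $m$, almost surely, $S_m=S_m'$ almost everywhere. This holds for $m=1$. Assume it for $m$, and fix a point $x$ as in Condition~\ref{cond:rough}. For $s\in\{-1,1\}$, put $L_j=\int\phi_j(S_1+sS_m)$. Then $L_j=L_j'$ almost surely. By Condition~\ref{cond:rough}(1),
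\[
L_j=\sum_{i=1}^Kb_i\,\xi_j(V_i)+o_P(1),\qquad b_i=\tau_iu_i(x)\{1+sm\,t_i(x)^{m-1}\}.
\]

Condition on $K=k$. For real $s_1,\ldots,s_k$ and square integrable $U=U(\vartheta)$,
\[
\E\Big[U\exp\Big\{\mathrm{i}\sum_is_i\xi_j(V_i)\Big\}\Big]\longrightarrow\E(U)\exp\Big(-\frac12\sum_is_i^2\Big).
\]
For $U=U_0(W)\prod_iU_i(V_i)$, this follows from independence and Condition~\ref{cond:rough}(2). The general case follows because such products span a dense subspace of $L^2$. Consequently $(\xi_j(V_i))_{i\le k}$ converges in distribution, jointly with any fixed random vector depending on $\vartheta$, to an independent standard normal vector. Apply this with the vector $(U,b_1,\ldots,b_k)$, and then sum over $k$. For all bounded $U=U(\vartheta)$, we get
\begin{equation}
\label{eq:weak}
\E(U\cos L_j)\longrightarrow\E\Big[U\exp\Big(-\frac12\sum_{i=1}^Kb_i^2\Big)\Big].
\end{equation}

By conditioning on $\vartheta$, \eqref{eq:weak} extends to bounded $U=U(\vartheta,\vartheta')$. The primed version holds as well, and the two left sides are equal. Hence $\sum_ib_i^2=\sum_ib_i'^2$ almost surely, for both values of $s$. The value of $\sum_ib_i^2$ at $s=1$ minus its value at $s=-1$ is $4mS_{m+1}(x)$. So $S_{m+1}(x)=S_{m+1}'(x)$ almost surely, and Fubini's theorem completes the induction.

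\textit{The number of components.}
The finitely supported measure
\[
\Gamma_x=\sum_{i=1}^Ku_i(x)\,\delta_{t_i(x)}
\]
has moments $S_1(x),S_2(x),\ldots$ of orders $0,1,\ldots$. Thus, for almost every $x$, we have $\Gamma_x=\Gamma_x'$ almost surely. Since $\tau^2f(x)$ has no atoms, the numbers $t_i(x)$ are almost surely positive and distinct. So $\Gamma_x$ has exactly $K$ atoms, and $K=K'$. This proves the first assertion.

The mass and location of each atom determine $u_i(x)$ and $\tau_i^2=t_i(x)/u_i(x)$. Therefore, almost surely,
\begin{equation}
\label{eq:sets}
\{(\tau_i,u_i(x)):i\le K\}=\{(\tau_i',u_i'(x)):i\le K\}\quad\text{for almost every }x,
\end{equation}
and each side has $K$ elements.

\textit{Linking by amplitudes.}
Under Condition~\ref{cond:labels}(1), the $\tau_i$ are almost surely distinct. Label both mixtures in order of increasing amplitude. Then \eqref{eq:sets} gives $\tau_i=\tau_i'$ and $u_i=u_i'$ almost everywhere. Since $W_i=\int u_i$, the weights and component densities agree.

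\textit{Linking by slopes.}
Under Condition~\ref{cond:labels}(2), continuity shows that the lists $(u_i(x))_i$ and $(u_i'(x))_i$ agree up to order at every $x$. Fix a closed segment in $\X$ with rational endpoints. On this segment, $\log(f_{V_i}/f_{V_l})$ is a $C^1$ function of one variable, so its critical values form a null set. For $i\ne l$, the variable $\log(W_l/W_i)$ has a density and is independent of this function. Hence, almost surely, $u_i$ and $u_l$ differ at the endpoints and have different slopes wherever they meet. In particular, they meet finitely often.

Between meeting points, each $u_l'$ coincides with a fixed $u_i$, by continuity. It must follow the same $u_i$ across a meeting point, because it is differentiable and the slopes differ. Thus the same permutation matches the two lists at both endpoints. Any two rational points of $\X$ are joined by a chain of such segments, and there are countably many segments. So one permutation works at all rational points, and hence everywhere.
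\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:gp}(1)}]
Local integrability holds by continuity. Fix $x\in\X$. The process $Z^\perp(y)=Z(y)-C(y-x)Z(x)$ is independent of $Z(x)$, and
\[
\frac1{f(x)}=\int_\X\exp\big[g(y)-g(x)+\tau Z^\perp(y)-\tau\{1-C(y-x)\}Z(x)\big]\,dy.
\]
This is strictly decreasing in $Z(x)$, because $C\le1$ and $C$ is not identically $1$ near $0$. Hence $\tau^2f(x)$ has no atoms.

\textit{Reduction to a line.}
By H\"older's inequality, there is a coordinate vector $e$ such that $\lambda=e\cdot\omega$ has no exponential moment under $\mu$. Put $Y(t)=Z(x+te)$ and $M_r^2=\int\lambda^{2r}d\mu$. If $M_r<\infty$, then $Y$ has $r$ derivatives in mean square. All derivatives below are limits in probability, for which the usual chain rule holds.

Fix $m$ and condition on $(g,\tau)$. Up to a random factor that does not depend on $t$, the function $f(x+te)^m$ equals
\[
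F(t)=e^{A(t)},\qquad A(t)=m\,g(x+te)+m\tau Y(t).
\]
We will construct linear combinations $\ell_j$ of derivatives at points near $0$, not depending on $(m,g,\tau)$, such that $\xi_j=\ell_jY$ is standard normal and
\begin{equation}
\label{eq:chain}
\ell_jF-m\tau F(0)\xi_j\longrightarrow0\quad\text{in probability.}
\end{equation}
Derivatives are iterated limits of finite differences, and point values are limits of local averages. So we can then choose $\phi_j$ such that
\[
Q\Big(\Big|\int\phi_jf^m-\ell_jf^m\Big|>1/j\Big)<1/j\qquad\text{for all }m\le j.
\]
Together with \eqref{eq:chain}, this gives Condition~\ref{cond:rough}(1).

In the spectral representation of $Z$, the variable $\xi_j$ corresponds to a unit vector in $L^2(\mu)$. We will check that these vectors tend to zero pointwise, and hence weakly. Then $\E\{\xi_jZ(y)\}\to0$ for each $y$. By joint normality, Condition~\ref{cond:rough}(2) holds for $U=U_0(g,\tau)\exp\{\mathrm{i}\sum_ls_lZ(y_l)\}$. These variables span a dense subspace of $L^2(Q)$, so it holds for all $U$.

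\textit{Finite smoothness.}
Suppose $M_r<\infty=M_{r+1}$ for some $r\ge0$. Define
\[
\sigma(h)^2=\int\lambda^{2r}|e^{\mathrm{i}\lambda h}-1|^2d\mu,\qquad
\ell_jF=\frac{F^{(r)}(h_j)-F^{(r)}(0)}{\sigma(h_j)},
\]
where $h_j\downarrow0$. Then $\sigma(h)\to0$ by dominated convergence, and $\sigma(h)/h\to\infty$ by Fatou's lemma. The second fact shows that $\lambda^r(e^{\mathrm{i}\lambda h_j}-1)/\sigma(h_j)\to0$ pointwise. Also,
\[
A^{(r)}(h_j)-A^{(r)}(0)=m\tau\sigma(h_j)\xi_j+O(h_j).
\]
If $r=0$, a Taylor expansion of the exponential gives \eqref{eq:chain}. If $r\ge1$, write $F^{(r)}=FA^{(r)}+J$, where $J$ is a smooth function of $A,\ldots,A^{(r-1)}$. Both $F$ and $J$ are differentiable, so their increments are $O_P(h_j)=o_P(\sigma(h_j))$. Since $A^{(r)}(h_j)=O_P(1)$, we again get \eqref{eq:chain}.

\textit{Infinite smoothness.}
Suppose all $M_r$ are finite, and put $a_r=M_r/r!$. The sequence $a_r^{1/r}$ is unbounded, since otherwise $\int\cosh(y\lambda)d\mu$ would be finite for small $y$. Choose indices $r_j\to\infty$ at which $(r^2a_r)^{1/r}$ attains a record value $R_j$, so that $R_j\to\infty$. Writing $r=r_j$ and $R=R_j$, we have
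\begin{equation}
\label{eq:record}
a_r=r^{-2}R^r,\qquad a_l\le l^{-2}R^l\quad(1\le l\le r).
\end{equation}
Set $\ell_jF=F^{(r)}(0)/M_r$. The functions $\lambda^r/M_r$ tend to zero pointwise. Let $b_l=R^{-l}A^{(l)}(0)/l!$. By Fa\`a di Bruno's formula and \eqref{eq:record},
\begin{equation}
\label{eq:faa}
\frac{\ell_jF}{F(0)}=r^2b_r+r^2\sum_{s=2}^r\frac1{s!}\sum_{\substack{l_1+\cdots+l_s=r\\ l_1,\ldots,l_s\ge1}}b_{l_1}\cdots b_{l_s}.
\end{equation}
Since $g$ is analytic, the $l$th Taylor coefficient of $m\,g(x+te)$ is at most $c^l$ in absolute value, for some $c$ and all $l\ge1$. Hence $r^2b_r=m\tau\xi_j+o(1)$, and
\[
\beta_l:=(\E b_l^2)^{1/2}\le m\tau a_lR^{-l}+(c/R)^l.
\]
For large $j$, this gives $\beta_l\le c'l^{-2}$ for all $l\le r$, with $c'$ independent of $j$. For fixed $l$, it gives $\beta_l\to0$. By dominated convergence, $\eta_j:=\sum_{l\le r}\beta_l\to0$.

Each $b_l$ is Gaussian, so $(\E|b_l|^s)^{1/s}\le\sqrt s\,\beta_l$ for $s\ge2$. In each product in \eqref{eq:faa}, some index is at least $r/s$, and the corresponding $\beta_l$ is at most $c's^2/r^2$. There are $s$ choices for its position. By H\"older's inequality, the last term of \eqref{eq:faa} therefore has expected absolute value at most
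\[
c'\sum_{s\ge2}\frac{s^{3+s/2}}{s!}\,\eta_j^{s-1}\longrightarrow0.
\]
This proves \eqref{eq:chain}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:gp}(2)}]
We use the standard fact that exponential moments of $\mu$ give analytic paths \citep{belyaev}. Specifically, $Z$ is real analytic on $\R^d$ when $C$ is analytic, and $Z(x+te)$ extends holomorphically to $|\mathrm{Im}\,t|<b/2$ when $\Lambda$ is finite on $[0,b)$.

Let $e$ be as in \eqref{eq:power}. If $C$ is entire, instead let $e$ be any direction along which $C$ is nonconstant, and put $b=\infty$. Take a matched pair, fix $x\in\X$, and restrict all functions to the line $x+te$. The identity $\sum_iu_i=\sum_lu_l'$ extends to $|\mathrm{Im}\,t|<b/2$. We claim that, almost surely, every minimal linearly dependent subfamily of $(u_1,\ldots,u_K,u_1',\ldots,u_{K'}')$ consists of one $u_i$ and one $u_l'$.

\textit{Entire covariances.}
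The theorem of \citet{borel} states that exponentials of entire functions are linearly independent if no two are proportional. For $i\ne l$, a suitable increment of $\log(u_i/u_l)$ is conditionally a nondegenerate normal variable. So no two of the $u_i$ are proportional, and likewise for the $u_l'$. The claim follows.

\textit{Power singularities.}
Let $e^{\psi_0},\ldots,e^{\psi_q}$ be a minimal dependent subfamily. The Wronskians obtained by omitting one member are not identically zero, and they are constant multiples of one another. The one omitting $e^{\psi_l}$ equals $A_l\prod_{j\ne l}e^{\psi_j}$, where $A_l$ is a polynomial in derivatives of the $\psi_j$. Therefore
\begin{equation}
\label{eq:wronskian}
\re(\psi_1-\psi_0)=\log|A_1|-\log|A_0|+\text{constant}.
\end{equation}

For $b/2\le y<b$, let $\rho_y$ be harmonic measure at $0$ for the rectangle $|\re t|<1$, $|\mathrm{Im}\,t|<y/2$. On its closure, the $l$th derivative of $Z_i(x+te)$ has second absolute moment at most a constant times $(b-y)^{-2l}\Lambda((b+y)/2)$. The same holds for $Z_i'$. By \eqref{eq:power}, as $y\uparrow b$,
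\[
\int\log^+|A_l|\,d\rho_y=O_P(|\log(b-y)|).
\]
By subharmonicity, after dividing out any zero at the origin, $\int\log|A_l|\,d\rho_y$ is bounded below. Thus \eqref{eq:wronskian} gives
\begin{equation}
\label{eq:small}
\int|\re(\psi_1-\psi_0)|\,d\rho_y=O_P(|\log(b-y)|).
\end{equation}

Now take $i\ne l$. The function $\log|u_i/u_l|$ differs from $\re(\tau_iZ_i-\tau_lZ_l)$ by a term bounded uniformly over the rectangles. On the horizontal sides, the latter variable is conditionally normal with variance $(\tau_i^2+\tau_l^2)(\Lambda(y)+1)/2$. By Fubini's theorem, the part of these sides where its absolute value is at most $\Lambda(y)^{1/4}$ has $\rho_y$-measure tending to zero in probability. The sides themselves have $\rho_y$-measure bounded away from zero. So, with probability tending to one, $\int\big|\log|u_i/u_l|\big|\,d\rho_y$ exceeds a positive multiple of $\Lambda(y)^{1/4}$. By \eqref{eq:power} and \eqref{eq:small}, the event that $u_i$ and $u_l$ belong to a common minimal dependent subfamily has probability zero. The same holds for $u_i'$ and $u_l'$, proving the claim.

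\textit{Conclusion.}
Group proportional functions in the identity $\sum_iu_i=\sum_lu_l'$. By the claim, representatives of the groups are linearly independent, and each group has at most one member from each mixture. Hence $K=K'$ and the two lists agree on the line, up to order. Letting $x$ range over a countable dense set, we find that $\prod_l(u_i-u_l')$ vanishes on $\X$ for each $i$. The factors are analytic on $\R^d$, so one of them vanishes identically. Since the $u_i$ are distinct, the two mixtures agree up to relabeling.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:gp}(3)}]
By part 1, we may assume $C$ is analytic. Write $u_i=c_ie^{\tau_iZ_i}$. For a matched pair, the identity $S_1=S_1'$ extends analytically to $\R^d$.

Given $K$ and the amplitudes, each field $\exp(\sum_im_i\tau_iZ_i)$, with nonnegative integers $m_i$, is stationary with covariance vanishing at infinity. Its averages over $[-R,R]^d$ therefore converge in probability to its mean. Expanding $S_1^m$, we see that its averages converge to the $m$th moment of $\sum_ic_ie^{\tau_iN_i}$. Here the $N_i$ are independent standard normal variables and the $(c_i,\tau_i)$ are held fixed.

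These moments are the same for $\vartheta$ and $\vartheta'$, and hence so are the cumulants. Thus
\[
\sum_{i=1}^Kc_i^m\kappa_m(\tau_i)=\sum_{i=1}^{K'}c_i'^m\kappa_m(\tau_i')\qquad\text{for all }m,
\]
where $\kappa_m(\tau)$ is the $m$th cumulant of $e^{\tau N_1}$. Cancel the pairs $(\tau,c)$ common to the two sides. If any pair remains, the lexicographically largest one occurs on only one side. By Proposition~\ref{prop:cumulants}, its terms dominate all others as $m\to\infty$, which is impossible. Hence $K=K'$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:pt}}]
Condition on $\tau$, fix a nondyadic $x$, and write $\epsilon_j=\epsilon_j(x)$. These variables are independent, symmetric, and smaller than $1$ in absolute value, with
\[
\E\epsilon_j^2=(2a_j/\tau^2+1)^{-1},\qquad\E\epsilon_j^4=O(a_j^{-2}).
\]
Thus $\E(1+\epsilon_j)^m=1+O(1/a_j)$. The partial products $f_j(x)$ in \eqref{eq:pt} therefore converge almost surely and in every $L^m$, and $\E\int f^m<\infty$. The limit is positive because $\sum_j\epsilon_j$ and $\sum_j\epsilon_j^2$ converge. It has no atoms because its independent first factor has none.

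Put $\xi_j=\sqrt{2a_j}\,\epsilon_j/\tau$. Given $\tau$, this variable is asymptotically standard normal and is independent of the earlier levels of the tree. Functions of $\tau$ and finitely many levels are dense in $L^2(Q)$, so Condition~\ref{cond:rough}(2) holds.

Let $I_j$ be the dyadic interval of length $2^{-j}$ containing $x$, and let $I_j^*$ be its sibling. Take $\phi_j=\sqrt{2a_j}\,2^{j-1}(1_{I_j}-1_{I_j^*})$, which has compact support in $\X$ for large $j$. Let $R_j$ and $R_j^*$ be the averages of $\prod_{l>j}\{1+\epsilon_l(\cdot)\}^m$ over $I_j$ and $I_j^*$. They are i.i.d.\ and independent of $\epsilon_j$. With $A_\pm=(1\pm\epsilon_j)^m/2$,
\begin{equation}
\label{eq:haar}
\int\phi_jf^m=\sqrt{2a_j}\,f_{j-1}(x)^m(A_+R_j-A_-R_j^*),\qquad R_{j-1}=A_+R_j+A_-R_j^*.
\end{equation}

We have $\E R_j\to1$, and $\Var R_j$ is bounded by Jensen's inequality. Also $\E(A_+^2+A_-^2)\to1/2$ and $A_++A_-=1+O(\epsilon_j^2)$. So, for large $j$,
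\[
\Var R_{j-1}=\E(A_+^2+A_-^2)\Var R_j+(\E R_j)^2\Var(A_++A_-)\le\tfrac34\Var R_j+O(a_j^{-2}).
\]
Iterating, and using that $a_j$ is nondecreasing, gives $\Var R_j=O(a_j^{-2})$. Hence $A_+R_j-A_-R_j^*=m\epsilon_j+o_P(a_j^{-1/2})$. Substitution in \eqref{eq:haar} proves Condition~\ref{cond:rough}(1).
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:rate}}]
We construct estimators of the $S_m$, transfer their accuracy to the posterior, and then invert \eqref{eq:S}.

First work under the product prior, conditionally on $K=k$ and $\max_i\tau_i\le\bar\tau$. Then $\sup_xu_i(x)\le\exp(2\bar\tau\sup_\X|Z_i|)$ has all moments. Write $O_*(a)$ for a random variable whose $L^q$ norm is $O(a)$ for every $q<\infty$, uniformly in the spatial arguments. Implied constants may depend on $k$ and $\bar\tau$, but the exponents and the estimators will not. The positive exponent $c$ may change from line to line.

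The spectral density of $Z$ along a line is comparable to $(1+|\lambda|)^{-1-2\nu}$. In particular,
\begin{equation}
\label{eq:holder}
u_i(x)-u_i(y)=O_*(\|x-y\|^{\min(\nu,1)/2}).
\end{equation}
For each $x$, choose $e=\pm(1,0,\ldots,0)$ so that $x+te\in\X$ for $0\le t<1/2$. Let $\delta$ be the forward difference with step $he$, and put $r=\lfloor\nu\rfloor+1$. Then $\sigma_h^2:=\Var(\delta^rZ)$ is comparable to $h^{2\nu}$. Fix $\kappa\in(\nu/r,1)$. For $1\le s<r$, we have $\kappa s<\nu$ and hence $\delta^sZ=O_*(h^{\kappa s})$.

\textit{A quantitative chain rule.}
Put $d_s=m\tau_i\,\delta^sZ_i$. By Newton's forward difference formula,
\[
\delta^r(u_i^m)=u_i^m\sum_{l=0}^r(-1)^{r-l}\binom rl\exp\Big\{\sum_{s=1}^r\binom lsd_s\Big\}.
\]
Expand the sum to total degree $r$ in $d_1,\ldots,d_r$. A monomial $d_{s_1}\cdots d_{s_q}$ has coefficient zero if $s_1+\cdots+s_q<r$, because an $r$th difference annihilates polynomials of degree below $r$. The only linear term is $d_r$. Every other surviving monomial is $O_*(h^{\kappa r})$ or $O_*(h^{\nu+\min(\kappa,\nu)})$. The remainder is $O_*(h^{2\nu})$ if $r=1$, and $O_*(h^{\kappa(r+1)})$ otherwise. Thus, with $\zeta_i=\delta^rZ_i/\sigma_h$,
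\begin{equation}
\label{eq:qchain}
\delta^r(u_i^m)/\sigma_h=m\tau_iu_i^m\zeta_i+O_*(h^c).
\end{equation}

\textit{Averaging.}
Let $\gamma=\min(1,2r-2\nu)$. Since $|e^{\mathrm{i}\lambda h}-1|^{2r}=O(|\lambda h|^{2\nu+\gamma})$, the spectral density of $\zeta_i$ along the line is uniformly $O(h^\gamma)$. It integrates to one. By Plancherel's theorem, the squared covariance function of $\zeta_i$ therefore has integral $O(h^\gamma)$. Taking $H=h^{\gamma/2}$, the Gaussian fourth moment formula gives
\[
\E\Big|\frac1H\int_0^H(\zeta_i\zeta_l)(x+te)\,dt-1(i=l)\Big|^2=O(h^{\gamma/2}).
\]
Combining this with \eqref{eq:holder} and \eqref{eq:qchain}, we obtain
\begin{equation}
\label{eq:bracket}
\sup_x\E\Big|\frac1{mH\sigma_h^2}\int_0^H(\delta^rS_m\cdot\delta^rS_1)(x+te)\,dt-S_{m+1}(x)\Big|=O(h^c).
\end{equation}

\textit{Estimating the power sums.}
We show by induction that there are estimators $\hat S_{m,n}$, based on $X_{1:n}$, and exponents $\alpha_m>0$ such that
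\begin{equation}
\label{eq:est}
\sup_x\E|\hat S_{m,n}(x)-S_m(x)|=O(n^{-\alpha_m}).
\end{equation}
For $m=1$, use a histogram with about $\sqrt n$ equal cubic cells, together with \eqref{eq:holder}.

Suppose \eqref{eq:est} holds for $1$ and $m$. Truncating $\hat S_{m,n}$ to $[0,n^{\alpha_m/2}]$ makes its mean squared error $O(n^{-\alpha_m/2})$, since $S_m$ has bounded moments of all orders. Truncate $\hat S_{1,n}$ in the same way, and substitute both in the integral in \eqref{eq:bracket}. By the Cauchy--Schwarz inequality, this adds an $L^1$ error of $O(n^{-\beta}h^{-2\nu})$, where $\beta=\min(\alpha_1,\alpha_m)/4$. Taking $h=n^{-\beta/(4\nu)}$ proves \eqref{eq:est} for $m+1$.

\textit{Passing to the posterior.}
Update the estimators only when $n$ is a power of two. By \eqref{eq:est}, Markov's inequality, and the Borel--Cantelli lemma, there is $\alpha=\alpha(k,\nu,d)>0$ such that the events
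\[
E_n=\Big\{K=k,\ \ \sum_{m\le2k}\|\hat S_{m,n}-S_m\|_{L^1(\X)}>n^{-\alpha}\Big\}
\]
almost surely occur finitely often. Letting $\bar\tau\to\infty$ and using $G_k\ll Q^k$, the same holds under model \eqref{eq:model}.

If uniformly bounded variables tend to zero almost surely, so do their conditional expectations along a filtration \citep{blackwell}. Hence $\Pr(E_n\mid X_{1:n})\to0$ almost surely. By the triangle inequality and Fubini's theorem, for almost every $\theta_0$ with $k$ components, the posterior almost surely concentrates on
\begin{equation}
\label{eq:postS}
\Big\{\theta:k(\theta)=k,\ \ \sum_{m\le2k}\|S_m^\theta-S_m^{\theta_0}\|_{L^1(\X)}\le2n^{-\alpha}\Big\}.
\end{equation}

\textit{Inversion.}
The proof of Theorem~\ref{thm:general} shows that matched pairs agree on the unordered list $(\tau_i,u_i)_i$ in $\R\times C([0,1]^d)$. By Proposition~\ref{prop:doob}, we may restrict \eqref{eq:postS} to any fixed neighborhood of $\theta_0$ in this topology, and relabel accordingly.

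For almost every $\theta_0$, the values $t_{0i}(x_*)$ at the center $x_*$ of the cube are distinct. There, the map $(u_i,t_i)_{i\le k}\mapsto(\sum_iu_it_i^{m-1})_{m\le2k}$ has a nonsingular Jacobian, by the confluent Vandermonde formula. It therefore has a Lipschitz local inverse. Use $\tau_i^2=t_i/u_i$ and integrate over a small ball around $x_*$. This gives $|\tau_i-\tau_{0i}|=O(n^{-\alpha})$.

Since $\tau$ has no atoms, the numbers $\tau_{0i}^{-2}$ almost surely have distinct subset sums. Apply Proposition~\ref{prop:moments} with these weights to the second expression in \eqref{eq:S}. Uniformly in $x$,
\[
\max_i|t_i(x)-t_{0i}(x)|^{2k-1}=O\Big(n^{-\alpha}+\sum_{m\le2k}|S_m^\theta(x)-S_m^{\theta_0}(x)|\Big).
\]
Integration and Jensen's inequality give $\|u_i-u_{0i}\|_{L^1(\X)}=O(n^{-\alpha/(2k-1)})$. The same bound follows for the weights and the component densities. Take $c_k=\alpha/(2k)$.
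\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:ou}}]
Consistency for $K$ follows from Theorem~\ref{thm:gp}. Given $K=2$, the pair $(u_1,u_2)$ is parametrized by the paths $B_i=Z_i-Z_i(0)$ and the number $\beta=\log\{u_1(0)/u_2(0)\}$. Given the paths, $\beta$ has a positive density on $\R$. Each $Z_i$ is an Ornstein--Uhlenbeck process. By Girsanov's theorem, the prior is therefore equivalent to the law under which $B_1/\sqrt2$ and $B_2/\sqrt2$ are independent Brownian motions and $\beta$ is an independent standard normal variable.

Exchange the increments of $B_1$ and $B_2$ after the first zero of $\beta+B_1-B_2$. By the strong Markov property, this preserves the Brownian law, and so it preserves prior null sets. It exchanges $u_1$ and $u_2$ after their first meeting, and leaves $u_1+u_2$ unchanged. With positive probability they meet in $(0,1)$, and then the unordered pair $\{u_1,u_2\}$ almost surely changes. Thus every set of prior probability one contains two parameters with the same data distribution and different components. The posterior cannot be consistent at both.
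\end{proof}

\begin{proof}[{\bf Proof of Proposition~\ref{prop:prevalence}}]
Let $Z$ and $Z'$ be independent random elements witnessing the prevalence of $A$ and $A'$. Put
\[
z_i=Z_i+\log\sum_{l\le k'}e^{Z_l'},\qquad z_l'=Z_l'+\log\sum_{i\le k}e^{Z_i}.
\]
Conditioning on $Z'$ shows that $z\in A$ almost surely, and conditioning on $Z$ shows that $z'\in A'$ almost surely. Both $\sum_ie^{z_i}$ and $\sum_le^{z_l'}$ equal $\sum_{i,l}e^{Z_i+Z_l'}$.
\end{proof}

\appendix
\section{Supporting results}

The first proposition is the argument of \citet{doob}, in the form used above. It applies to unordered finite lists from a Polish space, since these again form a Polish space.

\begin{proposition}
\label{prop:doob}
Let $T$ be a measurable map from $\Theta$ to a Polish space. Suppose $T(\vartheta)=T(\vartheta')$ almost surely for every matched pair. Then, in model \eqref{eq:model}, for prior-almost every $\theta_0$ and every open $B$ containing $T(\theta_0)$,
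\[
\Pr(T(\vartheta)\in B\mid X_{1:n})\longrightarrow1\qquad\text{a.s.}[P_{\theta_0}].
\]
\end{proposition}

\begin{proof}
Under the product prior, take $\vartheta$ and $\vartheta'$ to be conditionally i.i.d.\ given the mixture distribution. This is a matched pair. Two independent draws from the conditional law of $T(\vartheta)$ therefore coincide, so that law is a point mass. Hence $T(\vartheta)$ is almost surely a measurable function of $P_\vartheta$. This remains true when $G_k\ll Q^k$.

The empirical distributions converge weakly to $P_\vartheta$, so $T(\vartheta)$ is almost surely a function of $X_1,X_2,\ldots$. By martingale convergence, $\Pr(T(\vartheta)\in B\mid X_{1:n})\to1(T(\vartheta)\in B)$ almost surely, simultaneously for all $B$ in a countable base. Fubini's theorem finishes the proof.
\end{proof}

\begin{proposition}
\label{prop:cumulants}
For $\tau>0$ and $N$ standard normal, the cumulants of $e^{\tau N}$ satisfy $\kappa_m(\tau)e^{-m^2\tau^2/2}\to1$ as $m\to\infty$.
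\end{proposition}

\begin{proof}
Put $q_m=\kappa_m(\tau)e^{-m^2\tau^2/2}$. The recursion between moments and cumulants reads
\[
q_m=1-\sum_{l=1}^{m-1}\binom{m-1}{l-1}e^{-\tau^2l(m-l)}q_l.
\]
The coefficients in the sum add up to at most $2\sum_{l\ge1}(me^{-\tau^2m/2})^l$, which tends to zero. So $(q_m)$ is bounded, by induction, and then $q_m\to1$.
\end{proof}

The last proposition uses a sign-change argument familiar from moment comparison for discrete distributions; see \citet{wu}.

\begin{proposition}
\label{prop:moments}
Let $a_1,\ldots,a_k>0$ have distinct subset sums, and let $L>0$. There is a constant $A$ such that, for all $t,t'\in[0,L]^k$,
\[
\max_i|t_i-t_i'|^{2k-1}\le A\sum_{m=1}^{2k-1}\Big|\sum_ia_i(t_i^m-t_i'^m)\Big|.
\]
\end{proposition}

\begin{proof}
The step function $H(s)=\sum_ia_i\{1(t_i\le s)-1(t_i'\le s)\}$ vanishes outside $[0,L]$ and changes sign at most $2k-2$ times. Choose a polynomial $q$ of degree at most $2k-2$, with leading coefficient $\pm1$ and all roots in $[0,L]$, such that $qH\ge0$. Its coefficients are bounded in terms of $k$ and $L$. Since
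\[
\int s^{m-1}H(s)\,ds=\frac1m\sum_ia_i(t_i'^m-t_i^m),
\]
the integral $\int qH$ is at most a constant times the sum in the statement.

Between $t_i$ and $t_i'$, the function $H$ is a difference of two distinct subset sums, so $|H|$ is bounded below there. By scaling, the integral of $|q|$ over that interval is at least a constant times $|t_i-t_i'|^{1+\deg q}$. As $|t_i-t_i'|\le L$, this is at least a constant times $|t_i-t_i'|^{2k-1}$.
\end{proof}

\end{document}
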